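# A short proof of the excess-loss bounds for ℓ₁-penalized linear estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pires (2011) bounded the residual of a Lasso-like estimator computed from a noisy linear system, given bounds on the noise. We derive his main results, with the same or smaller constants, from one inequality whose proof is $2tx\le t^2+x^2$. The model selection bound takes four lines and needs neither a bound on the norm of the estimator nor a separate treatment of the ends of the grid. Other choices of $t$ give the uniform bound for consistent systems and, under the original boundedness and variance assumptions, the expectation bound for a fixed penalty. The latter no longer requires an inverse-moment inequality. We also recover the expectation bound for model selection, after correcting one hypothesis under which the printed statement is false.

# 1 Introduction

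Section 1.1 sets up the problem. Section 1.2 says which results we prove and where the argument becomes simpler, and Section 1.3 is a guide to the rest of the text. We write [P] for the thesis of Pires (2011).

## 1.1 Problem statement

Let $A\in\mathbb R^{q\times d}$ and $b\in\mathbb R^q$ be unknown, and let $\hat A,\hat b$ be observed estimates of them. For a fixed $M\succ0$, put $\|v\|_M^2\doteq v^\top Mv$ and

$$L(\theta)\doteq\|A\theta-b\|_M,\qquad \hat L(\theta)\doteq\|\hat A\theta-\hat b\|_M .$$

Let $\theta^*$ be a minimizer of $L$ of least $\ell_1$-norm. The task is to compare $L(\theta^*)$ with the loss of

$$\hat\theta_\lambda\in\arg\min_\theta\ \hat L(\theta)^2+\lambda\|\theta\|_1,$$

where $\lambda\ge0$ is either fixed or selected from the data. Ties may be broken in any measurable way. The system is *consistent* if $L(\theta^*)=0$.

## 1.2 Goals and contributions

### 1.2.1 Bounds

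The central result of [P] is its model selection bound, in which $L(\theta^*)$ has coefficient one even for inconsistent systems. The thesis also highlights a bound for consistent systems and bounds in expectation, so we prove these too. The estimators are unchanged.

| Result in [P] | Here | Comparison |
|---|---|---|
| Model selection (Lemma 2.1.6, Corollary 2.2.3) | Theorem 2.3, Corollary 2.6 | Same constants, any comparator $\theta$ |
| Consistent systems (Lemma 2.2.1) | Corollary 2.4 | Same bound |
| Expectation, fixed $\lambda$ (Lemma 2.2.2) | Corollary 2.5 | One term halved |
| Expectation, model selection (Corollary 2.2.4) | Corollary 2.7 | One term halved, one hypothesis corrected |

### 1.2.2 Analysis

Passing from $\hat L$ to $L$ costs a multiple of $\|\hat\theta_\lambda\|_1$. In [P], this cost is handled by Lemma 2.1.3, which combines a linearized square root with an a priori bound on $\|\hat\theta_\lambda\|_1$. The outcome is a maximum involving four auxiliary parameters. The model selection proof then treats three cases, according to whether an ideal penalty lies below, within or above the grid. The fixed-penalty expectation proof divides by a random quantity, and so needs an extension of an inequality of Pittenger (1990), proved by a change of measure.

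Two observations remove these steps.

1. **Round the penalty up.** At the first point of a doubling sequence that is large enough, the penalty covers the whole cost. No norm bound is needed, and this one choice serves all three cases.
2. **Linearize before comparing with $\theta^*$.** The scale $t$ of the linearization is then free, whereas [P] requires it to be at least $\hat L(\theta^*)$. A small $t$ handles consistent systems. A deterministic $t$ handles expectations, with no inverse moment to estimate.

## 1.3 Organization

Section 2 states the results, deterministic ones first. Section 3 discusses applications and earlier work, and Section 4 concludes. The proofs are in Appendix A, where Section A.1 contains the entire proof of the main theorem.

# 2 Core results

As in [P], the noise is measured by

$$\Delta_A\doteq\|M^{1/2}(A-\hat A)\|_F,\qquad \Delta_b\doteq\|b-\hat b\|_M .$$

The triangle inequality and $\|Q\theta\|_2\le\|Q\|_F\|\theta\|_1$ give, for every $\theta$,

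$$|L(\theta)-\hat L(\theta)|\le\Delta_A\|\theta\|_1+\Delta_b. \tag{1}$$

## 2.1 Deterministic analysis

### 2.1.1 Fixed choice of λ

The estimator minimizes a squared loss, while (1) concerns the unsquared one. The following lemma connects the two.

**Lemma 2.1.** *For all $\lambda\ge0$, $t>0$ and $\theta\in\mathbb R^d$,*

$$\hat L(\hat\theta_\lambda)+\frac{\lambda}{2t}\|\hat\theta_\lambda\|_1\le\frac{t^2+\hat L(\theta)^2+\lambda\|\theta\|_1}{2t}. \tag{2}$$

By (1), the left side is at least $L(\hat\theta_\lambda)-\Delta_b$ whenever $\lambda/(2t)\ge\Delta_A$. For example, if $t\doteq L(\theta^*)+\Delta_A\|\theta^*\|_1+\Delta_b$ is positive and $\lambda=2\Delta_At$, we get $L(\hat\theta_\lambda)\le L(\theta^*)+2\Delta_A\|\theta^*\|_1+2\Delta_b$. This is the oracle choice of [P, Corollary 2.1.4].

### 2.1.2 Model selection

Given $0<a\le B$ and $\lambda'\ge0$, define

$$\Lambda\doteq\{\min(2^ka,B):k=0,1,2,\dots\},\qquad J(\theta)\doteq\hat L(\theta)+\lambda'\|\theta\|_1 .$$

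The procedure of [P] returns $\tilde\theta\doteq\hat\theta_{\hat\lambda}$, where $\hat\lambda$ minimizes $J(\hat\theta_\lambda)$ over $\lambda\in\Lambda$. We keep the assumption made there about the top of the grid.

**Assumption 2.2.** *We have $\hat\theta_B=\mathbf 0$ (almost surely, in stochastic statements).*

**Theorem 2.3** (Model selection). *Under Assumption 2.2, for every $\theta\in\mathbb R^d$ and every positive $\zeta\ge\hat L(\theta)$,*

$$J(\tilde\theta)\le\zeta+\max\Big\{2\lambda',\frac a{2\zeta}\Big\}\|\theta\|_1. \tag{3}$$

*If moreover $\lambda'\ge\Delta_A$, then*

$$L(\tilde\theta)\le\zeta+\max\Big\{2\lambda',\frac a{2\zeta}\Big\}\|\theta\|_1+\Delta_b. \tag{4}$$

At $\theta=\theta^*$, inequality (4) is [P, Lemma 2.1.6].

## 2.2 Stochastic analysis

From now on $\hat A$ and $\hat b$ are random, the tuning constants are deterministic, and $s\doteq\|\theta^*\|_1$.

### 2.2.1 Fixed choice of λ

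**Corollary 2.4** (Consistent systems). *Suppose $A\theta^*=b$, and let $\lambda=c^2$ with $c>0$. For any $z>0$, put $u\doteq z(s+1)$. On the event $\max\{\Delta_A,\Delta_b\}\le cz$,*

$$L(\hat\theta_\lambda)\le cu+c\max\Big\{zu^2+\frac u2,\ z+\frac s{2u}\Big\}.$$

In [P], this event is assumed to have probability at least $1-\delta$ when $c=c_1$ and $z=S(\delta/2)$, for a tail function $S$. Substituting these values gives [P, Lemma 2.2.1]. The bound is uniform, in that the same $\lambda$ serves every $\delta$.

**Corollary 2.5** (Expectation, fixed $\lambda$). *Let $Z\doteq\hat L(\theta^*)$. Suppose that $Z\le H$ and $\Delta_A\le A_{\max}$ almost surely, that $\operatorname{Var}Z\le\sigma^2$ with $\sigma\ge0$, and that $\mathbb P(\Delta_A>\mu)\le p$ with $\mu>0$. If $t\doteq\mathbb EZ+\sigma>0$ and $\lambda=2(H+\sigma)\mu$, then*

$$\mathbb EL(\hat\theta_\lambda)\le t+\frac{H+\sigma}{t}\,\mu s+\mathbb E\Delta_b+pA_{\max}\Big(\frac H{2\mu}+s\Big).$$

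With $p=c_1^2$, $\mu=c_1S(c_1^2)$ and $\sigma=c_2$, this is [P, Lemma 2.2.2], except that our second term is half as large. The condition $t>0$ is implicit there, since $t$ appears in a denominator.

### 2.2.2 Model selection

**Corollary 2.6** (High probability). *Let Assumption 2.2 hold, and let $c>0$ satisfy $a\le4c\lambda'$. If $\mathbb P(\Delta_A\le\lambda',\ \Delta_b\le\varepsilon)\ge1-\delta$, then with probability at least $1-\delta$,*

$$L(\tilde\theta)\le\inf_\theta\big\{L(\theta)+3\lambda'\|\theta\|_1\big\}+2\varepsilon+c .$$

Taking $\lambda'=c_1S_1(\delta/2)$, $\varepsilon=c_2S_2(\delta/2)$, $c=c_3$, $a=2c_3\lambda'$ and $\theta=\theta^*$ gives [P, Corollary 2.2.3]. As in [P], the choice of $\lambda'$ depends on $\delta$.

**Corollary 2.7** (Expectation). *Let Assumption 2.2 hold, and let $c>0$ satisfy $a\le4c\lambda'$. Suppose that $\Delta_A\le A_{\max}$ and $\|\hat b\|_M\le b_{\max}$ almost surely, and that $\mathbb P(\Delta_A>\lambda')\le p$. Then, for every $\theta\in\mathbb R^d$,*

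$$\mathbb EL(\tilde\theta)\le L(\theta)+(\mathbb E\Delta_A+2\lambda')\|\theta\|_1+2\mathbb E\Delta_b+c+\frac{pA_{\max}b_{\max}^2}{a}.$$

Taking $p=c_3c_1^2/2$, $\lambda'=c_1S(p)$, $c=c_3$, $a=2c_3\lambda'$ and $\theta=\theta^*$ gives the bound of [P, Corollary 2.2.4], with our last term half as large.

The printed statement of that corollary assumes $\Delta_b\le b_{\max}$, but its proof uses $\|\hat b\|_M\le b_{\max}$, as we do. Section A.4 shows that the statement fails under the printed hypothesis.

## 2.3 Independent, identically distributed sampling

The rates announced in [P] now follow by substitution.

**Corollary 2.8.** *Let $(\hat A,\hat b)$ be the average of $n\ge2$ i.i.d. pairs $(A_i,b_i)$ with mean $(A,b)$. Suppose that $\|M^{1/2}A_i\|_F\le K$ and $\|b_i\|_M\le K$ almost surely, where $K>0$. Put $c\doteq K/\sqrt n$ and $S(\delta)\doteq1+\sqrt{2\ln(1/\delta)}$. For model selection, take $a=4c\lambda'$ and $B=a+2K^2$. Let $0<\delta<1$.*

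1. *If $A\theta^*=b$ and $\lambda=c^2$, then with probability at least $1-\delta$,*
$$L(\hat\theta_\lambda)\le\tfrac52(s+1)^2S(\delta/2)^3\,K/\sqrt n .$$
2. *If $\lambda'=cS(\delta/2)$, then with probability at least $1-\delta$,*
$$L(\tilde\theta)-L(\theta^*)\le3(s+1)S(\delta/2)\,K/\sqrt n .$$
3. *If $\lambda'=cS(n^{-3/2})$, then*
$$\mathbb EL(\tilde\theta)-L(\theta^*)\le4(s+1)\big(1+\sqrt{3\ln n}\big)K/\sqrt n .$$

## 2.4 Extensions and generalizations

The proof of Theorem 2.3 sees the linear system only through (1). It therefore works for any norm $\|\cdot\|$ as penalty and any $M\succeq0$, with $\Delta_A$ the corresponding operator norm. It also works for the infinite grid $\{2^ka:k\ge0\}$, for which Assumption 2.2 is unnecessary.

The condition $\lambda'\ge\Delta_A$ can be traded for a factor $\kappa\doteq\max\{1,\Delta_A/\lambda'\}$ when $\lambda'>0$, because (1) gives $L(\tilde\theta)\le\kappa J(\tilde\theta)+\Delta_b$. If $a\le4c\lambda'$, then (3) with $\zeta=\hat L(\theta)+c$, followed by (1), yields

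$$L(\tilde\theta)\le\kappa\inf_\theta\big\{L(\theta)+(\Delta_A+2\lambda')\|\theta\|\big\}+(\kappa+1)\Delta_b+\kappa c. \tag{5}$$

This is Lemma 3.5 of Pires and Szepesvári (2012), the later and more general form of the model selection bound.

# 3 Consequences and related work

Both applications in [P] fit Corollary 2.8 when the observations are i.i.d. and bounded. For regression with features $\varphi_i$ and responses $y_i$, take $A_i=\varphi_i\varphi_i^\top$ and $b_i=\varphi_iy_i$. The normal equations are consistent, so part 1 applies. For value prediction with rewards $r_i$, discount $\gamma$ and successor features $\varphi_i'$, take $A_i=\varphi_i(\varphi_i-\gamma\varphi_i')^\top$ and $b_i=\varphi_ir_i$. Parts 2 and 3 then apply both on- and off-policy.

Much of our argument is inherited from [P]: the estimators, inequality (1), the separation of deterministic and stochastic steps, and the treatment of the rare event in the expectation bounds. The consequence of (2) for $t\ge\hat L(\theta^*)$ occurs inside the proof of [P, Lemma 2.1.3]. A grid point in $[2\lambda'\zeta,4\lambda'\zeta]$ is used in the first case of [P, Lemma 2.1.6]. What we add is the two observations of Section 1.2.2, which make the remaining machinery unnecessary.

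The closest later work is that of Pires and Szepesvári (2012), to whom the extension to arbitrary norms and comparators is due. They identify the key to (5) as the presence of a grid point that competes with any given $\theta$, which is also what (3) expresses. Their paper refers to an appendix of proofs that is absent from the version available to us. Our step-by-step comparison is therefore with [P], and we cannot exclude overlap with that appendix.

The function $t/2+\hat L(\theta)^2/(2t)$ is Huber's concomitant-scale criterion (Huber and Ronchetti, 2009, Section 7.7). Owen (2007), Antoniadis (2010) and Sun and Zhang (2012) combine it with an $\ell_1$ penalty, and it is the standard link between the Lasso and the square-root Lasso of Belloni et al. (2011). Lemma 2.1 is an immediate consequence of that idea. In those works the scale is estimated, whereas here it appears only in the proof.

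Geist et al. (2012) give a short analysis along the lines of [P] for a different, Dantzig-type estimator. Their bound assumes a consistent system and an oracle choice of the parameter.

# 4 Conclusion

The main bounds of [P] are instances of (2) at three scales: an upper bound on the comparator's empirical loss, a truncation of that upper bound, and a bound on its root mean square. We leave one question for future work. Can a selection rule on the same kind of grid keep both the coefficient one and the $n^{-1/2}$ rate without being given $\delta$?

# Bibliography

Antoniadis, A. (2010). Comments on: ℓ₁-penalization for mixture regression models. *TEST*, 19:257–258.

Belloni, A., Chernozhukov, V., and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98(4):791–806.

Geist, M., Scherrer, B., Lazaric, A., and Ghavamzadeh, M. (2012). A Dantzig selector approach to temporal difference learning. *ICML*. arXiv:1206.6480.

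Huber, P. J. and Ronchetti, E. M. (2009). *Robust Statistics*. Wiley, second edition.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, pages 148–188.

Owen, A. B. (2007). A robust hybrid of lasso and ridge regression. *Contemporary Mathematics*, 443.

Pires, B. Á. (2011). *Statistical analysis of L1-penalized linear estimation with applications*. M.Sc. thesis, University of Alberta.

Pires, B. Á. and Szepesvári, C. (2012). Statistical linear estimation with penalized estimators: an application to reinforcement learning. *ICML*. arXiv:1206.6444.

Pittenger, A. O. (1990). Sharp mean-variance bounds for Jensen-type inequalities. *Statistics & Probability Letters*, 10(2):91–94.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika*, 99(4):879–898.

# Appendix A: Proofs

## A.1 Deterministic analysis

*Proof of Lemma 2.1.* By $2tx\le t^2+x^2$ and the definition of $\hat\theta_\lambda$,

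$$2t\hat L(\hat\theta_\lambda)+\lambda\|\hat\theta_\lambda\|_1\le t^2+\hat L(\hat\theta_\lambda)^2+\lambda\|\hat\theta_\lambda\|_1\le t^2+\hat L(\theta)^2+\lambda\|\theta\|_1.\qquad\square$$

*Proof of Theorem 2.3.* Let $\lambda$ be the first of $a,2a,4a,\dots$ that is at least $2\lambda'\zeta$, so that $\lambda\le\max\{4\lambda'\zeta,a\}$. The vector $\hat\theta_\lambda$ is among the candidates even if $\lambda>B$: raising the penalty increases the objective everywhere except at $\mathbf 0$, so then $\hat\theta_\lambda=\mathbf 0=\hat\theta_B$. Hence, by (2) with $t=\zeta$,

$$J(\tilde\theta)\le J(\hat\theta_\lambda)\le\hat L(\hat\theta_\lambda)+\frac\lambda{2\zeta}\|\hat\theta_\lambda\|_1\le\zeta+\frac\lambda{2\zeta}\|\theta\|_1 .$$

This proves (3). If $\lambda'\ge\Delta_A$, then (1) gives $L(\tilde\theta)\le J(\tilde\theta)+\Delta_b$, which proves (4). □

## A.2 Stochastic analysis

*Proof of Corollary 2.4.* By (1), $\hat L(\theta^*)\le cu$. Take $t=c\tau$ with $\tau\doteq\min\{u,1/(2z)\}$. Then $\lambda/(2t)\ge cz\ge\Delta_A$, so (1) and (2) give

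$$\frac{L(\hat\theta_\lambda)}c\le z+\frac\tau2+\frac{u^2+s}{2\tau}.$$

If $\tau=u$, the right side equals $u+z+s/(2u)$. If $\tau=1/(2z)\le u$, it equals $u+zu^2+\tau/2$, which is at most $u+zu^2+u/2$. □

*Proof of Corollary 2.5.* Since $t\le H+\sigma$, we have $\lambda/(2t)\ge\mu$. Thus (1) and (2) give

$$L(\hat\theta_\lambda)\le\frac{t^2+Z^2+\lambda s}{2t}+\Delta_b+A_{\max}\|\hat\theta_\lambda\|_1\,\mathbb I_{\{\Delta_A>\mu\}} .$$

Comparing the objective at $\hat\theta_\lambda$ and at $\theta^*$ shows that $\|\hat\theta_\lambda\|_1\le Z^2/\lambda+s\le H/(2\mu)+s$. Take expectations and use $\mathbb EZ^2\le(\mathbb EZ)^2+\sigma^2\le t^2$. □

*Proof of Corollaries 2.6 and 2.7.* Apply (3) with $\zeta=\hat L(\theta)+c$, for which $a/(2\zeta)\le2\lambda'$. Using (1) at $\tilde\theta$ and at $\theta$, we obtain, simultaneously for all $\theta$,

$$L(\tilde\theta)\le L(\theta)+(\Delta_A+2\lambda')\|\theta\|_1+2\Delta_b+c+(\Delta_A-\lambda')\|\tilde\theta\|_1 .$$

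When $\Delta_A\le\lambda'$, the last term is nonpositive, and Corollary 2.6 follows.

For Corollary 2.7, comparing the objective at $\tilde\theta$ and at $\mathbf 0$ gives $\|\tilde\theta\|_1\le\|\hat b\|_M^2/\hat\lambda\le b_{\max}^2/a$. The last term therefore has expectation at most $pA_{\max}b_{\max}^2/a$. □

## A.3 Independent, identically distributed sampling

We use the inequality of McDiarmid (1989). If a function $f$ of $n$ independent variables changes by at most $h$ when any one of them is changed, then $\mathbb P(f>\mathbb Ef+x)\le\exp(-2x^2/(nh^2))$ for all $x>0$.

*Proof of Corollary 2.8.* Let $\Delta$ be either $\Delta_A$ or $\Delta_b$. Independence gives $\mathbb E\Delta^2\le K^2/n$, so $\mathbb E\Delta\le c$. McDiarmid's inequality with $h=2K/n$ then gives $\mathbb P(\Delta>cS(\delta))\le\delta$. Assumption 2.2 holds because $\hat L(\theta)^2\ge\hat L(\mathbf 0)^2-2K^2\|\theta\|_1$ and $B>2K^2$.

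By a union bound, $\max\{\Delta_A,\Delta_b\}\le cS(\delta/2)$ with probability at least $1-\delta$. Part 1 follows from Corollary 2.4, whose bound is at most $\frac52czu^2$ when $z\ge1$. Part 2 follows from Corollary 2.6 with $\varepsilon=\lambda'\ge c$.

For part 3, use Corollary 2.7 with $p=n^{-3/2}$, $A_{\max}=2K$ and $b_{\max}=K$. Since $a\ge4c^2$, its last term is at most $c/2$. The expected excess loss is then at most $3\lambda's+\frac72c\le4(s+1)\lambda'$. □

## A.4 The hypothesis of Corollary 2.7

We show that $\Delta_b\le b_{\max}$ does not suffice in [P, Corollary 2.2.4]. Fix $c_1,c_3\in(0,1)$ and $p=c_3c_1^2/2$. For $\beta\ge1$, let

$$M=I,\qquad A=(1,0)^\top,\qquad \hat b=b=(0,\beta)^\top .$$

Let $\hat A=(0,1)^\top$ with probability $p$, and $\hat A=A$ otherwise. Then $\Delta_b=0$, $L(\theta)=\sqrt{\theta^2+\beta^2}$ and $\theta^*=0$.

Choose a positive decreasing $S$ with $c_1S(p)=1/2$ and $c_1S(\delta)\ge\sqrt2$ for $\delta<p$. The printed hypotheses hold with $\lambda'=1/2$, $a=c_3$, $B=2\beta$, $A_{\max}=\sqrt2$ and $b_{\max}=1$. The printed bound on the expected excess loss does not depend on $\beta$.

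When $\hat A\ne A$, we have $\hat\theta_\lambda=\beta-\lambda/2$ and $J(\hat\theta_\lambda)=\beta/2+\lambda/4$ on the grid, so $\tilde\theta=\beta-a/2$. The expected excess loss is thus

$$p\Big(\sqrt{\beta^2+(\beta-a/2)^2}-\beta\Big),$$

which tends to infinity with $\beta$.
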